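\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cond}[theo]{Condition}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\step}[1]{\smallskip\noindent{\it #1}}
\newcommand{\halmos}{\hfill$\Box$\medskip}

\title{Convergence rates of coupling algorithms for multivariate
diffusion bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two MCMC algorithms by which Bladt, Finch and S\o rensen
turn coupled diffusions into exact diffusion bridges. We assume that the
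diffusion is ergodic and uniformly elliptic on $\R^d$, $d\ge2$, that its
coefficients are smooth with bounded derivatives, and that the coupling
parameter satisfies $-1<\gamma<1$. After $n$ iterations the total
variation error is at most $C\exp(-cn^{4/(d+4)})$ for the simple
algorithm and $C\exp(-cn^{4/(d+8)})$ for the pseudo-marginal algorithm.
The constants do not deteriorate as the time interval grows. Neither
exponent can be improved, except possibly for $\gamma=0$ in dimensions
two and three: for any end-points, both are attained by an arbitrarily
small perturbation of the identity diffusion coefficient. The simple
algorithm converges geometrically when the diffusion coefficient is
constant. For a given starting point and a generic coefficient it does
not (for the coupling without rotation, with $\gamma\ne0$ if $d=2$).
The obstruction is that a path can repel the diffusion coupled to it by
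making many small loops. \\ \\
{\bf Key words:} coupling; diffusion bridge; geometric ergodicity;
L\'evy area; lower bound; pseudo-marginal algorithm.
\end{abstract}

\section{Introduction}

In this paper we ask how fast the exact bridge simulation algorithms of
\cite{BFS} converge. Diffusion bridges are the missing data in likelihood
inference for discretely observed diffusions. These algorithms are
attractive because they use only unconditioned sample paths, and because
they allow a diffusion coefficient that depends on the state.

The algorithms rest on the following construction. A stationary diffusion
conditioned to end at $b$ is obtained by time-reversal. A second diffusion
is started at $a$ and coupled to the first, and if the two meet before
time $T$, they are spliced. The coupling has a parameter $\gamma$. The
value $-1$ gives the reflection coupling of \cite{LR}, and $0$ gives the
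projection coupling of \cite{CL}. The spliced path is only approximately
a bridge. Relative to the bridge law, a path $z$ has weight proportional
to the probability $\pi(z)$ that it is met by a stationary diffusion
coupled to it. Two Markov chains remove this weight. One is a
pseudo-marginal Metropolis--Hastings algorithm. The other, which we call
the simple algorithm, keeps its current path until a coupled diffusion
meets it.

\cite{BFS} observed that the simple algorithm mixes exponentially fast
if $\pi$ is bounded away from zero. They did not determine when this is
the case. We show that it is so for a constant diffusion coefficient, and
that it typically fails for a variable one. We also find what replaces
it. For smooth, uniformly elliptic diffusions (Condition \ref{cond}) and
$-1<\gamma<1$, the probability under the bridge law that $\pi\le s$ is at
most
\[
C\exp(-c\,s^{-4/d}).
\]
This gives stretched exponential rates of convergence with exponents
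$4/(d+4)$ and $4/(d+8)$ for the two algorithms. An example shows that all
three exponents are best possible. The example is not available for
$\gamma=0$ in dimensions two and three, and there we leave sharpness
open. The reflection coupling must be excluded, because the tail bound
is false for it.

The lower bound comes from L\'evy area. When the diffusion coefficient
varies, a small loop of the bridge does not return the coupled diffusion
to its initial position. We construct a coefficient for which the
displacement points away from the bridge, whatever the direction to the
coupled diffusion. A rapidly spiralling path then clears a neighbourhood
of itself. For the upper bound we must show that no path can do this
more cheaply, for any coefficient.

The splicing method is due to \cite{BS}, who treated one-dimensional
diffusions. \cite{Mider} removed the discretization error in that case.
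Recently \cite{BJL} constructed, by a different method, an exact sampler
of multivariate bridges for bounded coefficients, with expected cost
polynomial in $T$. We know of no earlier rate of convergence for the
multivariate coupling algorithms beyond the conditional statement
above.

Our chains are closely related to independence samplers, for which
the effect of unbounded weights is well understood; see \cite{MT} and
\cite{RR}, and for pseudo-marginal algorithms \cite{AR}, \cite{AV} and
\cite{ALPW}. That theory takes the tail of the weights as its input, and
our main work is to find this tail. To pass from the tail to an upper
bound on the error we use a weak Poincar\'e inequality, as \cite{ALPW}
do. Our lower bounds concern the law of the output path when the
algorithms are started as prescribed. This requires a separate argument,
because a pseudo-marginal chain can converge slowly while its path
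component is exact. The idea of producing Lie brackets by oscillating
inputs is classical in control theory; see \cite{Liu} and, for many
systems steered by one input, \cite{ABS}.

Section 2 describes the algorithms and states the theorems. In Section 3
we construct the repelling diffusion coefficient and explain the origin
of the exponent $4/d$. All proofs are in Section 4.

\section{Rates of convergence}

Consider the $d$-dimensional diffusion
\begin{equation}\label{sde}
dZ_t=\alpha(Z_t)dt+\sigma(Z_t)dW_t,\qquad Z_0=a .
\end{equation}
Let $\cS$ be the set of smooth $d\times d$ matrix functions $\sigma$ on
$\R^d$ for which $\sigma$, all its derivatives and $\sigma^{-1}$ are
bounded. We give $\cS$ the topology of uniform convergence of the function
and of each derivative. It is an open subset of a Fr\'echet space, and
hence a Baire space.

\begin{cond}\label{cond}
We have $d\ge2$ and $\sigma\in\cS$. The drift $\alpha$ is smooth with
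bounded derivatives of every positive order. The diffusion is ergodic,
with invariant probability density $\nu$.
\end{cond}

The Ornstein--Uhlenbeck and hyperbolic diffusions studied by \cite{BFS}
satisfy this condition. We write $c$ and $C$ for positive constants that
may change from line to line. By Theorem 1.2 in \cite{MPZ}, the transition
density is continuous in $(x,y)$, and for $t$ in a bounded interval
\begin{equation}\label{heat}
c\,t^{-d/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le C\,t^{-d/2}.
\end{equation}
The upper bound holds for all $x$ and $y$, and the lower bound holds for
$x$ in any given bounded set. It follows that $\nu$ is bounded,
continuous and positive.

Let $P$ be the law of (\ref{sde}), and let $Q$ be the law of the
$(a,b,T)$-bridge. On the $\sigma$-algebra $\mathcal F_t$ generated by the
path up to time $t<T$,
\begin{equation}\label{doob}
dQ/dP=p_{T-t}(Z_t,b)/p_T(a,b).
\end{equation}

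\subsection{The coupling and the two algorithms}

Fix $\gamma\in(-1,1)$, and put $\eps=1-\gamma$ and
$\kappa=\sqrt{1-\gamma^2}$. For $x\ne z$ define
\[
u=\frac{\sigma(z)^{-1}(x-z)}{|\sigma(z)^{-1}(x-z)|},\qquad
H=I-\eps uu^T .
\]
The diffusion coupled to $Z$ is the solution of
\begin{equation}\label{coupled}
dX_t=\alpha(X_t)dt+\sigma(X_t)\,\cO^T\{H\,dW_t+\kappa u\,dU_t\},
\qquad X_0\sim\nu,
\end{equation}
up to the first time $\tau$ at which $X=Z$. Here $U$ is a scalar Wiener
process, and $W$, $U$ and $X_0$ are independent. The functions $u$, $H$
and $\cO$ are evaluated at $(X_t,Z_t)$. As in \cite{BFS}, the matrix
$\cO(x,z)$ is either $I$ or the orthogonal polar factor of
$\sigma(x)^T\sigma(z)$. Both choices are smooth and satisfy $\cO(z,z)=I$.
Both are allowed unless we say otherwise.

For $t<T$ put $\pi_t=P(\tau\le t\,|\,\mathcal F_t)$. By (\ref{doob}) we
can define, $Q$-almost surely,
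\[
\pi=\lim_{t\uparrow T}\pi_t,\qquad \bar\pi=E_Q\pi .
\]
The approximate bridge has law $\mu=\pi Q/\bar\pi$. Indeed, if we set $X=Z$
after $\tau$, then $Z$ is the spliced path, and on $\{\tau<T\}$ the
conditions $X_T=b$ and $Z_T=b$ are the same. The initial law of the
coupled diffusion was misstated in the original paper; see the
corrigendum \citep{BFScorr}.

Both algorithms start with a draw from $\mu$. At each iteration the {\it
simple algorithm} simulates a diffusion coupled to its current path $z$.
If they meet, which has probability $\pi(z)$, then $z$ is replaced by a
new draw from $\mu$.

The {\it pseudo-marginal algorithm} attaches to each draw $z$ from $\mu$
the average $\hat\rho$ of $N$ independent geometric variables on
$\{1,2,\ldots\}$ with mean $1/\pi(z)$. The number $N$ is fixed. A new pair
$(z',\hat\rho')$ replaces the current pair $(z,\hat\rho)$ with probability
$\min(1,\hat\rho'/\hat\rho)$.

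We denote the total variation distance between $Q$ and the law of the
path after $n$ iterations by $\Delta_n$ for the simple algorithm, and by
$\Delta_n^{\rm pm}$ for the pseudo-marginal algorithm. All processes run
in continuous time, so there is no discretization error.

\subsection{Upper and lower bounds}

The first theorem requires no assumption on how fast the coupling
succeeds or on how fast the diffusion mixes.

\begin{theo}\label{upper}
Assume Condition \ref{cond} and $-1<\gamma<1$. For all $a,b\in\R^d$ and
$T_0>0$ there are constants $c$ and $C$ such that, for all $T\ge T_0$,
\begin{equation}\label{tailup}
Q(\pi\le s)\le C\exp(-c\,s^{-4/d}),\qquad s>0,
\end{equation}
and
\begin{equation}\label{rateup}
\Delta_n\le C\exp(-c\,n^{4/(d+4)}),\qquad
\Delta^{\rm pm}_n\le C\exp(-c\,n^{4/(d+8)}),\qquad n\ge0 .
\end{equation}
\end{theo}

Thus the simple algorithm attains an error $\delta$ in
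$O(\log^{1+d/4}(1/\delta))$ iterations, however long the interval is. The
next theorem shows that the exponents cannot be increased, even for
diffusions arbitrarily close to an Ornstein--Uhlenbeck process.

\begin{theo}\label{lower}
Let $d\ge2$ and $-1<\gamma<1$, with $\gamma\ne0$ if $d\le3$. Let
$a,b\in\R^d$. Every neighbourhood of the constant function $I$ in $\cS$
contains a symmetric, positive definite $\sigma$, equal to $I$ outside a
compact set, with the following property. For every $\alpha$ such that
Condition \ref{cond} holds and every $T>0$, there is a constant $C$ such
that
\begin{equation}\label{taillow}
Q(\pi\le s)\ge\exp(-C\,s^{-4/d})
\end{equation}
for all sufficiently small $s$, and
\begin{equation}\label{ratelow}
\Delta_n\ge\exp(-C\,n^{4/(d+4)}),\qquad
\Delta^{\rm pm}_n\ge\exp(-C\,n^{4/(d+8)})
\end{equation}
for all sufficiently large $n$.
\end{theo}

The coefficient in this theorem is specially constructed. The failure of
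geometric convergence, however, is typical.

\begin{theo}\label{generic}
Let $d\ge2$, $-1<\gamma<1$ and $a\in\R^d$.

{\rm (a)} If Condition \ref{cond} holds and $\sigma$ is constant, then for
all $b$ and $T$ there is $c>0$ such that $\pi\ge c$ almost surely. Hence
$\Delta_n\le(1-c)^n$.

{\rm (b)} Let $\cO=I$, and let $\gamma\ne0$ if $d=2$. There is a dense
$G_\delta$ set of $\sigma\in\cS$ with the following property. For every
$\alpha$ such that Condition \ref{cond} holds, and for all $b$ and $T$,
we have $Q(\pi\le s)>0$ for all $s>0$, and
$\limsup_n\Delta_n^{1/n}=1$.
\end{theo}

The statements about the algorithms are obtained from those about $\pi$
by the following lemma.

\begin{lem}\label{transfer}
{\rm (a)} The bound (\ref{tailup}) implies (\ref{rateup}), with constants
that depend only on $d$, $N$ and the constants in (\ref{tailup}).

{\rm (b)} The bounds (\ref{tailup}) and (\ref{taillow}) together imply
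(\ref{ratelow}).

{\rm (c)} If $Q(\pi\le s)>0$ for all $s>0$, then
$\limsup_n\Delta_n^{1/n}=1$.
\end{lem}

For $\gamma=-1$ the independent noise $U$ disappears from
(\ref{coupled}). Then (\ref{tailup}) fails already for an
Ornstein--Uhlenbeck bridge from $0$ to $0$. We verify this after the proof
of Theorem \ref{generic}(a).

\section{A repelling diffusion coefficient}

\subsection{Polar coordinates}

Write $x=z+r\sigma(z)u$, where $y=(r,u)\in\R\times S^{d-1}$. It is
convenient to allow $r<0$. The points $(r,u)$ and $(-r,-u)$ represent the
same $x$, and passing from one to the other in (\ref{coupled}) only
changes the sign of $U$. The meeting time $\tau$ is the first zero of $r$.

\begin{lem}\label{polar}
Before $\tau$, the process $Y=(r,u)$ solves a Stratonovich equation
\begin{equation}\label{Yeq}
dY=\sum_{k=1}^dV_k(Z,Y)\circ dW^k+V_0(Z,Y)\circ dU+V_*(Z,Y)dt .
\end{equation}
The fields $V_0,\ldots,V_d$ are smooth, also at $r=0$. There the radial
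component of $V_0$ is $\kappa$, and that of $V_k$ is $-\eps u_k$ for
$k\ge1$. The radial component of $V_*$ is smooth, and its angular
component is $1/r$ times a smooth function.
\end{lem}

The response of $X$ to a movement of $Z$ is described by the vector
fields
\[
D_i=\partial_{z_i}+Ge_i\cdot\nabla_x,\qquad
G(z,x)=\sigma(x)\cO^TH\sigma(z)^{-1},
\]
where $e_1,\ldots,e_d$ is the standard basis. For a vector $v$ we put
$D_v=\sum_iv_iD_i$. The $D_i$ are linear combinations, with coefficients
smooth in $z$, of the fields that multiply $dW$ in the equation for
$(Z,X)$. They are therefore smooth in $(z,r,u)$. Their Lie brackets have
no $z$-component. By Lemma \ref{polar}, a smooth function $g(z,r,u)$ has
the It\^o differential
\begin{equation}\label{ito}
dg=\sum_iD_ig\,dZ^i+V_0g\,dU+O(1+|\nabla_ug|/|r|)\,dt
\end{equation}
on compact sets, with a constant that depends on $g$ only through its
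$C^2$ norm.

\subsection{The construction}

For $k=1$ or $2$, write $x=x''+x'$, where $x''$ is the projection on the
first $2k$ coordinates. Define $J$ by $Je_{2l-1}=e_{2l}$ and
$Je_{2l}=-e_{2l-1}$ for $l\le k$, and $Jx'=0$. Put $Mx=m_1x''+m_2x'$ and
\[
\Theta(x)=(Mx)(Jx)^T+(Jx)(Mx)^T ,
\]
where
\[
(k,m_1,m_2)=
\begin{cases}
(1,1,1)&\text{if }\gamma>0,\\
(2,1,1)&\text{if }\gamma=0\text{ and }d\ge4,\\
(1,-1,\kappa^2/4)&\text{if }\gamma<0 .
\end{cases}
\]
For instance, when $d=2$ and $\gamma>0$,
\[
\Theta(x)=\begin{pmatrix}-2x_1x_2&x_1^2-x_2^2\\
x_1^2-x_2^2&2x_1x_2\end{pmatrix}.
\]

\begin{lem}\label{bracket}
Suppose that $\sigma=I+\Theta$ near the origin. There are $\Lambda\ge0$,
$c_0>0$ and $r_*\in(0,1)$ such that $g=r(1+\Lambda|u'|^2)^{1/2}$ satisfies
\[
|[D_i,D_j]g|\le C(g+|z|),\qquad
\sum_{l=1}^k[D_{2l-1},D_{2l}]g\ge c_0g-C|z|
\]
whenever $0\le g\le r_*$ and $|z|\le r_*$.
\end{lem}

The following informal calculation explains the exponent. To achieve
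$\pi\le\ell^d$, the path must avoid the coupled diffusions that start at a
distance much larger than $\ell$. The noise $U$ covers the distance $\ell$
in time $\ell^2$, so the path has about that long to double the distances.
By Lemma \ref{bracket}, it can do so by enclosing an area of order one. It
must use loops of size $\ell$, since larger loops would themselves cause
meetings. Hence it makes $\ell^{-2}$ loops, of total length $\ell^{-1}$,
in time $\ell^2$. Such a path has energy of order $\ell^{-4}$.

\section{Proofs}

\pf{Lemma \ref{polar}} Consider a vector field whose $z$- and
$x$-components are smooth functions of $(z,r,u)$. Applied to
$ru=\sigma(z)^{-1}(x-z)$, it gives a smooth vector $v(z,r,u)$. Its radial
component is $u\cdot v$, and its angular component is $(I-uu^T)v/r$. The
latter is smooth if $v$ is parallel to $u$ at $r=0$. This holds for the
fields that multiply $dW^k$ and $dU$, for which $v(z,0,u)$ equals
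$-\eps u_ku$ and $\kappa u$, respectively. The Stratonovich correction
is obtained by applying these smooth fields to their own $z$- and
$x$-components. Hence the Stratonovich drift is also a field of the type
considered. \halmos

\pf{Theorem \ref{upper}} We shall show that there is $c>0$ such that
\begin{equation}\label{local}
P(\pi_{\ell^2}\le c\ell^d)\le\exp(-c\ell^{-4}),\qquad 0<\ell<c .
\end{equation}
This suffices. By (\ref{heat}) and the Chapman--Kolmogorov equation,
$p_t(x,b)$ is bounded for $t\ge T_0/2$. Moreover
$p_T(a,b)=Ep_{T_0}(Z_{T-T_0},b)\to\nu(b)$, so $p_T(a,b)$ is bounded below
for $T\ge T_0$. Hence $Q\le CP$ on $\mathcal F_{T_0/2}$, uniformly in $T$.
Since $\pi\ge\pi_{\ell^2}$, we get (\ref{tailup}), and Lemma
\ref{transfer}(a) gives (\ref{rateup}).

\step{Step 1: a change of measure.} Suppose that (\ref{local}) fails for
every $c$. Then, along a sequence $\ell\to0$, there are events
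$A\in\mathcal F_{\ell^2}$ such that $\log(1/P(A))=o(\ell^{-4})$ and
\begin{equation}\label{absurd}
\tilde E\pi_{\ell^2}=o(\ell^d),\qquad\text{where }\tilde P=P(\,\cdot\,|A).
\end{equation}
By Girsanov's theorem in the form given by \cite{Follmer},
$dW=dB+v\,dt$, where $B$ is a $\tilde P$-Wiener process, $v$ is adapted
to $W$, and
\begin{equation}\label{energy}
\tilde E\int_0^{\ell^2}|v|^2dt=2\log(1/P(A))=o(\ell^{-4}).
\end{equation}
In particular $\tilde E\int_0^{\ell^2}|v|dt=o(\ell^{-1})$. Under
$\tilde P$, the process $U$ is still a Wiener process independent of $W$.
We work under $\tilde P$ and derive a contradiction to (\ref{absurd}).

\step{Step 2: the flow driven by $W$.} Multiply all the fields in
(\ref{Yeq}) by a smooth function of $r$ that equals one for $|r|\le1$ and
zero for $|r|\ge2$. This does not affect a trajectory while $|r|\le1$. Let
$\phi_t$ be the stochastic flow of diffeomorphisms of $\R\times S^{d-1}$
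given by
\[
d\phi_t=\sum_{k=1}^dV_k(Z_t,\phi_t)\circ dW^k,\qquad\phi_0=\text{identity}.
\]
We refer to \cite{Kunita} for stochastic flows and the It\^o--Wentzell
formula. Let $F_t$ be the radial component of $\phi_t$, and put
$f_t(u)=F_t(0,u)$. With $du$ the uniform probability measure on the
sphere, define
\[
R_t=\int f_t(u)\,u\,du,\qquad
S=\ell^2\wedge\inf\Big\{t:\int|f_t(u)|du=\ell\Big\}.
\]
Then $|R_t|\le\ell$ for $t\le S$.

Extend the $V_k$ smoothly to $y\in\R^{d+1}$. Regard $\Xi_t=(Z_t,\phi_t)$ as
a process in the Hilbert space
$\R^d\times H^m([-3,3]\times S^{d-1};\R^{d+1})$, where $m$ is so large that
the Sobolev norm dominates the $C^4$ norm. It satisfies an It\^o equation
$d\Xi=\mathbf V(\Xi)dW+\mathbf b(\Xi)dt$. The coefficients are operators of
composition with smooth functions, so they have bounded derivatives on
bounded sets.

Now $R$ is a bounded linear function of $\Xi$. Thus
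$dR=\mathbf M(\Xi)dW+O(1)dt$ on bounded sets, and by Lemma \ref{polar},
\[
\mathbf M(\Xi_0)=-\eps\int uu^Tdu=-(\eps/d)I .
\]
On a fixed small ball about $\Xi_0$, the function
$\mathbf N=\mathbf V\mathbf M^{-1}$ and its first two derivatives are
therefore bounded, and $d\Xi=\mathbf N(\Xi)dR+O(1)dt$. Integration by parts
gives, until $\Xi$ leaves the ball and for $t\le S$,
\[
\Xi_t-\Xi_0=\mathbf N(\Xi_t)R_t-\int_0^t\{d\mathbf N(\Xi)\}R+O(t)
=O(\ell)+\int_0^tO(\ell)\,(dB+v\,ds).
\]
By Doob's inequality and (\ref{energy}), the supremum of the norm of the
right-hand side tends to zero in mean. Hence there are numbers
$\delta\to0$ such that the event
\[
A'=\Big\{\sup_{t\le S}\|\Xi_t-\Xi_0\|<\delta\Big\}
\]
has probability tending to one. From now on $S$ is stopped also when
$\|\Xi_t-\Xi_0\|$ reaches $\delta$. This changes nothing on $A'$. Both $S$
and $A'$ depend only on $W$.

For $t\le S$ we have $\|f_t\|_{C^2}\le C$ and $\int|f_t|du\le\ell$.
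Taylor's formula on a small cap gives $|f_t|+|\nabla f_t|\le C\ell^\eta$,
with $\eta=1/(d+1)$. Consequently
\begin{equation}\label{Fbounds}
\partial_rF_t=1+O(\delta),\qquad
|\nabla_uF_t(r,u)|\le C(\ell^\eta+|r|)\le C(\ell^\eta+|F_t(r,u)|).
\end{equation}

\step{Step 3: removal of the flow.} Let $Y_t=(r_t,u_t)$ start at a point
$y$ with $0<|r_0|<1$, and put
$\hat Y_t=(\hat r_t,\hat u_t)=\phi_t^{-1}(Y_t)$. By the It\^o--Wentzell
formula,
\[
d\hat Y=\hat V_0\circ dU+\hat V_*dt ,
\]
where $\hat V=(D\phi_t)^{-1}V(Z_t,\phi_t)$. For $t\le S$, the field
$\hat V_0$ is bounded in $C^2$, while $\hat V_*$ and its divergence are
$O(1/|r_t|)$ at $\hat Y_t$. Divergences and Jacobians refer to the measure
$dy=dr\,du$.

The derivative of $F_t$ along $\hat V$ is the radial component of $V$ at
$\phi_t$. Hence (\ref{Fbounds}) and Lemma \ref{polar} give the It\^o
equations
\begin{align}
d\hat Y&=O(1)\,dU+O(1/|r_t|)\,dt,\label{hatY}\\
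d\hat r&=\{\kappa+O(\delta+\ell^\eta+|r_t|)\}\,dU
+O(1+\ell^\eta/|r_t|)\,dt\label{hatr}
\end{align}
for $t<S\wedge\tau$. Conditionally on $W$, these are equations driven by
the Wiener process $U$ alone.

\step{Step 4: the singular drift.} Put $I_t=\int_0^tds/|r_s|$. Let $S_y$
be the minimum of $S$, $\tau$ and the first time at which $I_t$ or
$|\int_0^t\dv\hat V_0\circ dU|$ reaches one. We claim that
\begin{equation}\label{occupation}
\int_{|r_0|<1}\tilde E\,I_{S_y}\,dy\le C\ell^2\log(1/\ell).
\end{equation}

The map $y\mapsto\hat Y_t$ is injective on $\{y:t<S\wedge\tau\}$, and by
Liouville's formula its Jacobian is
$\exp(\int_0^t\dv\hat V_0\circ dU+\int_0^t\dv\hat V_*ds)$. To see this,
smooth $V_*$ in a neighbourhood of $r=0$ and let the neighbourhood shrink.
It follows that $y\mapsto Y_t$ has Jacobian at least $c$ on
$\{y:t<S_y\}$. With $\varrho=\ell^6$, a change of variables gives
\[
\int 1\{t<S_y,\ |r_t|\ge\varrho\}\,|r_t|^{-1}dy\le C\log(1/\ell).
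\]
Integration over $t\le\ell^2$ bounds the part of (\ref{occupation}) that
comes from $|r_t|\ge\varrho$.

For the other part, note that before $\tau$ the process $|r_t|$ has drift
$O(1+|v|)$. Its quadratic variation grows at rate at least $\kappa^2/2$
when $|r_t|<\varrho$. Let $\psi(x)=\int_0^x\log^+(\varrho/s)ds$, so that
$0\le\psi\le\varrho$. The drift of $\psi(|r_t|)$ vanishes when
$|r_t|>\varrho$. Otherwise it is at most
\[
C(1+|v|)\log\frac{\varrho}{|r_t|}-\frac{\kappa^2}{4|r_t|}
\le C\varrho(1+|v|^2)-\frac{\kappa^2}{8|r_t|},
\]
by Young's inequality and the bound $x\log^2(\varrho/x)\le\varrho$ for
$0<x<\varrho$. It\^o's formula, localization and (\ref{energy}) yield
\[
\tilde E\int_0^{S\wedge\tau}1\{|r_t|<\varrho\}\,|r_t|^{-1}dt
\le C\varrho\,\ell^{-4}=C\ell^2
\]
for each $y$. This proves (\ref{occupation}).

\step{Step 5: many starting points lead to a meeting.} We now condition
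on $A'$. Put $w(u)=|f_S(u)|+\kappa\sqrt S$. By the definition of $S$,
$\kappa\ell\le\int w\,du\le2\ell$. Choose a sign $\varsigma(u)$ with
$\varsigma(u)f_S(u)\le0$, and define
\[
\mathcal J=\{(r,u):\ w(u)\ge\kappa\ell/2,\quad
w(u)/8<\varsigma(u)r<w(u)/4\}.
\]
This set depends only on $W$. Its measure is at least $\kappa\ell/16$, and
$\kappa\ell/16\le|r|\le C\ell^\eta$ on it.

Given $W$, draw $y=(r_0,u_0)$ uniformly from $\mathcal J$, independently of
$U$. By (\ref{occupation}), $I_{S_y}=O_P(\ell\log(1/\ell))$. The
$dU$-integral in the definition of $S_y$ is $O_P(\ell)$, uniformly in
time. Thus $S_y=S\wedge\tau$ with probability tending to one. From
(\ref{hatY}) we get $|\hat Y_t-y|=O_P(\ell\log(1/\ell))$, uniformly for
$t<S\wedge\tau$. In particular $r_t=o_P(1)$ there, so the cut-off in
Step 2 has no effect. Now (\ref{hatr}) gives
$\hat r_t=r_0+\kappa U_t+o_P(\ell)$. On $\{\tau>S\}$ we expand $F_S$ about
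$y$ and use (\ref{Fbounds}) to find
\[
r_S=F_S(\hat Y_S)=F_S(y)+\kappa U_S+o_P(\ell).
\]

Write $\varsigma=\varsigma(u_0)$. We have
$\varsigma F_S(y)\le-|f_S(u_0)|+2|r_0|\le-|f_S(u_0)|+w(u_0)/2$. The event
$\varsigma U_S\le-\sqrt S$ has probability greater than $0.15$ given $W$
and $y$. If it occurs and $\tau>S$, then
\[
\varsigma r_S\le-w(u_0)/2+o_P(\ell)\le-\kappa\ell/4+o_P(\ell).
\]
But $\tau>S$ implies $\varsigma r_S>0$, because $\varsigma r_0>0$. Hence
$\tau\le S$ with probability at least $0.15-o(1)$.

The map $y\mapsto a+r\sigma(a)u$ is two-to-one, and its Jacobian is at
least $c\ell^{d-1}$ on $\mathcal J$. Since $\nu$ is bounded below near
$a$, we obtain $\tilde E\pi_{\ell^2}\ge c\ell^d$. This contradicts
(\ref{absurd}). \halmos

\pf{Lemma \ref{bracket}} Near the origin $\sigma(x)$ is symmetric and
positive definite, and $\sigma(z)=I+O(|z|^2)$. Hence $\cO=I+O(|z|^2)$ for
both choices of $\cO$. To compute brackets at $z=0$ we may therefore take
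$G=\sigma(x)H$ and $u=(x-z)/|x-z|$. With $P_u=I-uu^T$, we have
$D_eu=rP_u\Theta(u)He$ at $z=0$, and so, for vectors $e$ and $f$,
\[
D_e(Gf)=r\big\{(\partial_{He}\Theta)(u)Hf
-\eps\,(f\cdot P_u\Theta(u)He)\,u
-\eps\,(u\cdot f)P_u\Theta(u)He\big\}+O(r^3).
\]
Thus every bracket $[D_i,D_j]$ has $x$-component $O(r)$ at $z=0$. The
$x$-component of $\sum_l[D_{2l-1},D_{2l}]$ is
$\sum_iD_i(GJe_i)=r\Omega(u)+O(r^3)$, and we now calculate $\Omega$.

Put $w=Ju$, $\rho=|u''|^2$ and $\bar m=u\cdot Mu$. Then
$w\cdot u=w\cdot Mu=0$, $Jw=-u''$ and $JMu=m_1w$. Moreover
\[
(\partial_e\Theta)(u)f=(w\cdot f)Me+(Je\cdot f)Mu+(Mu\cdot f)Je+(Me\cdot f)w .
\]
Insert $He_i$ and $HJe_i$ for $e$ and $f$, and sum over $i$. The four
terms give
\[
m_1u''-\eps\rho Mu,\qquad 2(k-\eps\rho)Mu,\qquad
(m_1-\eps\bar m)u'',\qquad 0 .
\]
Similarly,
\[
\sum_iJe_i\cdot P_u\Theta(u)He_i=\gamma\bar m\rho,\qquad
\sum_i(u\cdot Je_i)P_u\Theta(u)He_i=-\rho(Mu-\bar mu).
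\]
Since $\eps(1+\gamma)=\kappa^2$, we arrive at
\[
\Omega(u)=(2m_1-\eps\bar m)u''+2(k-\eps\rho)Mu-\kappa^2\bar m\rho\,u .
\]

If $M=I$, then $u\cdot\Omega=2k+(\gamma^2+3\gamma-2)\rho$. This is positive
in the two cases with $\gamma\ge0$, and there we take $\Lambda=0$.

Let $\gamma<0$. Where $u'=0$ we have $u\cdot\Omega=-\gamma(3+\gamma)>0$. In
general $\bar m=-\rho+m_2(1-\rho)$, and
\[
u'\cdot\Omega=\{2m_2(1-\eps\rho)-\kappa^2\bar m\rho\}|u'|^2
\ge\kappa^2\big(\tfrac12-\tfrac54\rho+\rho^2\big)|u'|^2
\ge\tfrac1{10}\kappa^2|u'|^2 .
\]
By compactness, $(u+\Lambda u')\cdot\Omega>0$ on the whole sphere if
$\Lambda$ is large.

At $z=0$ we have $g=(|x|^2+\Lambda|x'|^2)^{1/2}$, whose gradient is a
positive multiple of $u+\Lambda u'$. This proves both inequalities at
$z=0$ for small $r$. They extend to small $z$ because $[D_i,D_j]g$ is
smooth in $(z,r,u)$. \halmos

The lower bounds also require an estimate for the last part of a bridge.

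\begin{lem}\label{far}
Assume Condition \ref{cond}, and fix $T$. There are $c$ and $C$ with the
following property. Let $Z$ be a $(z,b,t)$-bridge with $t\le T$, let
$X_0=x$, and suppose that $L=\log(1+|x-z|^2)\ge C\sqrt t$. Then the
probability of a meeting before time $t$ is at most
$Ct^{-d/2}p_t(z,b)^{-1}\exp(-cL^2/t)$.
\end{lem}

\pf{Lemma \ref{far}} Without the conditioning, $\log(1+|X-Z|^2)$ has
bounded drift and diffusion coefficients up to $\tau$. If it reaches zero
before time $t$, then for some $j\ge0$ it falls by at least $c2^{-j/4}L$
during $[t-2^{-j}t,\,t-2^{-j-1}t]$. The drift accounts for at most half of
this. By the exponential martingale inequality, the fall has probability
at most $\exp(-c2^{j/2}L^2/t)$. By (\ref{heat}) and (\ref{doob}), the
conditioning multiplies this by at most $C(2^{-j}t)^{-d/2}/p_t(z,b)$. It
remains to sum over $j$. \halmos

\pf{Theorem \ref{lower}} By Theorem \ref{upper} and Lemma
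\ref{transfer}(b), we need only prove (\ref{taillow}).

\step{Step 1: a reduction.} Let $\sigma_1=I+\chi_1\Theta$, where $\chi_1$
is a smooth cut-off function equal to one near the origin. We make
$\sup|\sigma_1-I|$ small by giving $\chi_1$ a small support. We shall find
$s_0>0$, depending on neither $\alpha$ nor $T$, such that (\ref{taillow})
holds for $\sigma_1$ when $a=0$ and $|b|\le s_0$.

The theorem then follows with $\sigma(x)=\sigma_1(\eta(x-a))$ for small
$\eta$. Each derivative of this $\sigma$ tends uniformly to zero with
$\eta$. The transformation $Z_t\mapsto\eta(Z_{t/\eta^2}-a)$ preserves the
coupling and Condition \ref{cond}, and it replaces $\sigma$, $a$ and $b$ by
$\sigma_1$, $0$ and $\eta(b-a)$.

Below we choose constants $\iota,K,\lambda,s_0$ and $L$, in this order,
with $\iota,\lambda,s_0\le1\le K,L$. Then we let $\ell\to0$. In Steps 2 and
3 the constants $c$ and $C$ depend on none of these quantities, nor on
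$\alpha$ or $T$.

\step{Step 2: a spiral.} Put $t_1=T-\ell^2$ and
\[
s(t)=\min(L\ell e^{\lambda t/\ell^2},s_0),\qquad
\vartheta(t)=\int_0^t\frac{dt'}{\ell^2s(t')^2},
\]
\[
h_t=s(t)\,\mathbf c(\vartheta(t)),\qquad
\mathbf c(\vartheta)=\sum_{l=1}^kl^{-1/2}
\{(\cos l\vartheta-1)e_{2l-1}+(\sin l\vartheta)e_{2l}\}.
\]
On $[t_1-s_0^2\ell^2,t_1]$, where $s=s_0$, we modify $h$ so that it moves
linearly to $b$. For $t\le t_1$ we then have
\begin{equation}\label{spiral}
|h|\le Cs,\qquad|\dot h|\le\frac C{\ell^2s},\qquad
|\Gamma_{ij}|\le Cs^2,\quad\text{where }\
\Gamma_{ij}(t)=\int_0^th_i\,dh_j-\frac{tJ_{ji}}{2\ell^2}.
\end{equation}
To check the last bound, write
$\mathbf c_i\mathbf c_j'=J_{ji}/2+\Psi_{ij}'$ with $\Psi_{ij}$ periodic.
Before the final segment,
$\Gamma_{ij}=\int s^2d\Psi_{ij}(\vartheta)+\int\mathbf c_i\mathbf c_js\,ds$.
Both terms are $O(s^2)$, the first by integration by parts, because $s$ is
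non-decreasing. The final segment adds $O(s_0^2)$.

Let $\tilde P$ be the law on $\mathcal F_{t_1}$ under which
\[
Z=h+\zeta,\qquad d\zeta=-\ell^{-2}\zeta\,dt+\sigma(Z)dB,\qquad\zeta_0=0,
\]
with $B$ a Wiener process. We keep $U$ and $X_0$ independent of $Z$, so
that conditional probabilities given $Z$ are unchanged. By variation of
constants and the exponential martingale inequality, the supremum of
$|\zeta|$ over $[j\ell^2,(j+1)\ell^2]$ exceeds $x\ell$ with probability at
most $Ce^{-cx^2}$. Summing over $j$, we see that the event
\[
A=\{|\zeta_t|\le\iota s(t)\text{ for all }t\le t_1,\
\text{ and }|\zeta_{t_1}|\le L\ell\}
\]
has $\tilde P(A)\ge3/4$ if $L$ is large and $\ell$ is small.

\step{Step 3: the spiral repels.} With $g$ as in Lemma \ref{bracket}, and
with summation over repeated indices, put
\[
\tilde g=g-z_iD_ig+\tfrac12z_iz_jD_iD_jg-\tfrac12\Gamma_{ij}(t)[D_i,D_j]g .
\]
Consider the region where $|\zeta|\le\iota s$ and $Ks\le g\le r_*$. There
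$|\tilde g-g|\le Cs$ and $|\nabla_u\tilde g|\le Cr$, and
\[
D_j\tilde g=\tfrac12z_i[D_i,D_j]g+O(s^2).
\]
We apply (\ref{ito}). The term $\frac12h_i\dot h_j[D_i,D_j]g$ cancels
against a term in $\partial_t\tilde g$. Using (\ref{spiral}), we find that
the $\tilde P$-drift of $\tilde g$ is
\[
\frac1{2\ell^2}\sum_l[D_{2l-1},D_{2l}]g
+\tfrac12\zeta_i\dot h_j[D_i,D_j]g+O(s/\ell^2)+O_\alpha(1).
\]
Only the last term depends on $\alpha$. It is absorbed by the preceding
term for small $\ell$, because $s\ge\ell$. By Lemma \ref{bracket}, the
drift is at least
\[
\ell^{-2}\{c_0g/2-C\iota g-Cs\}\ge\frac{c_0g}{4\ell^2}
\]
if $\iota$ is small and $K$ is large.

Take $\lambda=\min(1,c_0/16)$ and $s_0=r_*/(12K)$. For large $K$ we then
have $|z|\le r_*$, as required in Lemma \ref{bracket}, and
$|\tilde g-g|\le Ks$. The diffusion coefficients of $\tilde g$ are bounded
by $C$. Hence the drift of $\exp\{(2Ks-\tilde g)/\ell\}$, divided by its
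value, is at most
\[
\ell^{-2}\{-c_0Ks/(8\ell)+C\}\le0,
\]
again for large $K$.

Let $\chi$ be a smooth cut-off function equal to one on $[0,r_*/2]$ and to
zero on $[r_*,\infty)$. Put
\[
\Phi=\chi(g)\exp\{(2Ks-\tilde g)/\ell\},
\]
and stop this process when $g\le Ks$ or $|\zeta|>\iota s$. Where
$r_*/2\le g\le r_*$, the exponential is at most $e^{-r_*/(4\ell)}$.
Therefore the drift of $\Phi$ is at most $\ell^d/T$ for small $\ell$. Also
$\Phi\ge1$ when $g\le Ks$, and $\Phi_0\le\exp(2KL-|X_0|/\ell)$.

Let $\pi^*$ be the conditional probability, given $\mathcal F_{t_1}$, that
$g\le Ks$ at some time in $[0,t_1]$. Since $\nu$ is bounded, optional
stopping gives
\[
\tilde E(\pi^*1_A)\le\int e^{2KL-|x|/\ell}\nu(x)dx+\ell^d\le C_1\ell^d ,
\]
where $C_1$ does not depend on $\ell$. Thus
$A'=A\cap\{\pi^*\le4C_1\ell^d\}$ has $\tilde P(A')\ge1/2$.

\step{Step 4: the probability of the spiral.} From now on the constants
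may depend on everything except $\ell$. The relative entropy of $\tilde P$
with respect to $P$ is
\[
\mathcal H=\tfrac12\tilde E\int_0^{t_1}
\big|\sigma(Z)^{-1}\{\dot h-\ell^{-2}\zeta-\alpha(Z)\}\big|^2dt
\le C\ell^{-4}\int_0^T\frac{dt}{s(t)^2}+C\ell^{-2}\le C\ell^{-4},
\]
because the last integral is at most $1/(2\lambda L^2)+T/s_0^2$. The
entropy inequality $\tilde P(A')\log(1/P(A'))\le\mathcal H+\log2$ gives
$P(A')\ge\exp(-C\ell^{-4})$. On $A'$ we have $p_{\ell^2}(Z_{t_1},b)\ge1$ for
small $\ell$, by (\ref{heat}). Hence also $Q(A')\ge\exp(-C\ell^{-4})$.

If $g>Ks_0$ at time $t_1$, then $|X_{t_1}-Z_{t_1}|\ge c$. By Lemma
\ref{far}, a later meeting then has conditional probability at most
$C\ell^{-d}e^{-c/\ell^2}$ on $A'$. Therefore
$E_Q(\pi\,|\,\mathcal F_{t_1})\le C_2\ell^d$ on $A'$. By Markov's
inequality,
\[
Q(\pi\le2C_2\ell^d)\ge\tfrac12Q(A')\ge\exp(-C\ell^{-4})
\]
for all small $\ell$. This is (\ref{taillow}). \halmos

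\pf{Theorem \ref{generic}(a)} Here $\cO=I$, and after a linear change of
variables $\sigma=I$. Let $L$ be a Lipschitz constant for $\alpha$. The
noise in $X-Z=ru$ is parallel to $u$. Before $\tau$, the direction $u$ is
therefore differentiable with $|\dot u|\le L$, and
\begin{equation}\label{radial}
dr=u\cdot\{\alpha(X)-\alpha(Z)\}dt-\eps u\cdot dW+\kappa\,dU .
\end{equation}
Fix a small $t_0<T$, and let $S$ be the minimum of $t_0$ and the first time
at which $|W|=1$. On $\{\tau>S\}$, integration by parts gives
\[
0<e^{-LS}r_S\le r_0-\eps u_0\cdot W_S+8Lt_0+\kappa\int_0^Se^{-Lt}dU_t .
\]
Given $W$, the last integral is at most $-\sqrt S/2$ with probability
greater than $0.15$. If this happens and $u_0\cdot W_S\ge|W_S|/2$, then the
right-hand side is at most
\[
r_0-\tfrac12\min(\eps,\kappa\sqrt{t_0})+8Lt_0=r_0-c_1 .
\]
For small $t_0$ we have $c_1>0$, so $r_0<c_1$ forces $\tau\le S$. The
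starting points concerned form a sector of fixed size with vertex $a$,
whose $\nu$-measure is bounded below. Hence $\pi\ge c$. The transition
kernel of the simple algorithm then dominates $c\mu$, and
$\Delta_n\le(1-c)^n$. \halmos

We can now verify the remark about $\gamma=-1$. Take $\sigma=I$,
$\alpha(x)=-x$ and $a=b=0$. The direction $u$ is then constant, and
(\ref{radial}) reads $dr=-r\,dt-2u\cdot dW$. If $\sup|Z|\le\ell$, then
$\sup|W|\le C\ell$, so a meeting requires $r_0\le C\ell$. Hence
$\pi\le C\ell^d$ on this event. The event has $Q$-probability at least
$\exp(-C\ell^{-2})$, by the small ball estimate for the Brownian bridge and
Girsanov's theorem. So (\ref{tailup}) fails.

\pf{Theorem \ref{generic}(b)} Let $K_j=\{x:1/j\le|x-a|\le j\}$. Let
$\mathcal U_j$ be the set of $\sigma\in\cS$ for which there is a piecewise
smooth path $h$ on $[0,1]$, with $h_0=a$ and $|h_1-a|<1$, that has the
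following property. Every solution of $\dot x=G(h,x)\dot h$ that starts in
$K_j$ satisfies $x_t\ne h_t$ for all $t$, and $|x_1-a|>j$. By continuous
dependence on the coefficients, $\mathcal U_j$ is open.

\step{Step 1: every $\sigma\in\bigcap_j\mathcal U_j$ has the stated
property.} Fix $j$ and a corresponding $h$. Let
$dZ=\eta^{-1}\dot h(t/\eta)dt+\sigma(Z)dB$ on $[0,\eta]$, and continue $Z$
as a bridge that ends in $b$ at time $T$. The resulting law is absolutely
continuous with respect to $Q$. For $X_0\in K_j$, the process
$(Z_{\eta t},X_{\eta t})_{t\le1}$ converges uniformly in probability to
$(h_t,x_t)_{t\le1}$ as $\eta\to0$. For large $j$, Lemma \ref{far} and
(\ref{heat}) show that the mean of $\pi$ under this law has upper limit
at most
\[
\nu(\R^d\setminus K_j)+C\exp(-c\log^2j).
\]
This tends to zero as $j\to\infty$. Hence $Q(\pi\le s)>0$ for all $s>0$,
and Lemma \ref{transfer}(c) applies. It remains to show that each
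$\mathcal U_j$ is dense.

\step{Step 2: a criterion.} Let $\mathcal L_\sigma$ be the real linear span
of the iterated brackets, of length at least two, of $D_1,\ldots,D_d$. Its
elements have no $z$-component, and we evaluate them at $z=a$. Suppose
that some $V\in\mathcal L_\sigma$ satisfies
\begin{equation}\label{outward}
(x-a)\cdot V(x)>0\qquad\text{on }K_j .
\end{equation}
The field $V$ is bounded on $\{|x-a|\ge1/j\}$. Its flow therefore carries
all of $K_j$ into $\{|x-a|>j\}$ in a finite time, without approaching $a$.

The trajectories of any field in the Lie algebra generated by the $D_i$
can be approximated by concatenations of flows of the $\pm D_i$. After a
change of time the approximation is uniform in time and over a compact
set of initial points, and the concatenation is the same for all these
points. This classical fact follows by induction from the product formulas
for the flows of a sum and of a bracket; see also \cite{Liu}. The
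$z$-component of such a concatenation is a path $h$ of the required kind.
Thus (\ref{outward}) implies $\sigma\in\mathcal U_j$.

\step{Step 3: localization.} Fix $\sigma^0\in\cS$ and $x_0\in K_j$. The
matrix $G=G(a,x_0)$ has rank $d$ if $\gamma\ne0$ and rank $d-1$ if
$\gamma=0$. By assumption, the rank is at least two. Choose vectors $e$ and
$f$ with $Ge$ and $Gf$ linearly independent. Choose $n$ with
$n\cdot Ge=0\ne n\cdot Gf$, and choose $\xi$ orthogonal to neither $Ge$
nor $x_0-a$. The three functions
\[
\xi\cdot Ge,\qquad\xi\cdot(x-a),\qquad
\Upsilon=(\xi\cdot Ge)(n\cdot Gf)-(\xi\cdot Gf)(n\cdot Ge)
\]
do not vanish on a closed ball about $x_0$ that excludes $a$. This remains
true for $\sigma$ near $\sigma^0$.

Cover $K_j$ by balls $B_1,\ldots,B_p$ whose concentric doubles are of this
kind, for all $\sigma$ in an open neighbourhood $\mathcal N$ of $\sigma^0$.
Let $\mathcal N_i$ be the set of $\sigma\in\mathcal N$ for which there is
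$V\in\mathcal L_\sigma$ with $(x-a)\cdot V>-1/p$ on $K_j$ and
$(x-a)\cdot V>1$ on $K_j\cap\bar B_i$. Each $\mathcal N_i$ is open. If
$\sigma$ belongs to all of them, then the sum of the corresponding fields
satisfies (\ref{outward}). So it is enough to show that $\mathcal N_i$ is
dense in $\mathcal N$.

\step{Step 4: an oscillating perturbation.} Let $\sigma\in\mathcal N$ and
$m\ge1$. Let $\chi$ be smooth, equal to one on $B_i$ and supported in its
double. With $\eta=\omega^{-m-1}$, put
\[
\tilde\sigma(x)=\{I+\eta\chi(x)\cos(\omega\xi\cdot x)(x-a)n^T\}\sigma(x).
\]
As $\omega\to\infty$, $\tilde\sigma$ tends to $\sigma$ in $C^m$. It equals
$\sigma$ near $a$, and $\cO=I$. Hence for $z$ near $a$ the perturbation
merely multiplies $G$ by the matrix in braces.

For the perturbed fields, define $C_1=[D_e,D_f]$ and $C_{l+1}=[D_e,C_l]$.
Collecting the terms in which every derivative falls on the cosine, we get
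\[
C_l=\eta\omega^l\chi\,(\xi\cdot Ge)^{l-1}\,\Upsilon\,
\cos^{(l)}(\omega\xi\cdot x)\,(x-a)+E_l .
\]
On $K_j$, both $E_l$ and $\omega^{-1}\nabla_xE_l$ are
$O(1+\eta\omega^{l-1}+\eta^2\omega^l)$. This is $o(\eta\omega^l)$ for
$l\ge m+2$. Since $\cos^{(l)}\cos^{(l+2)}-(\cos^{(l+1)})^2=-1$, we find for
$l=m+2$ that
\[
\frac{[C_l,C_{l+1}]}{\eta^2\omega^{2l+2}}\longrightarrow
-\chi^2\,\Upsilon^2(\xi\cdot Ge)^{2l-1}\{\xi\cdot(x-a)\}\,(x-a)
\]
uniformly on $K_j$. The scalar factor has a constant sign on the support of
$\chi$ and does not vanish on $\bar B_i$. A suitable real multiple of
$[C_l,C_{l+1}]$ therefore shows that $\tilde\sigma\in\mathcal N_i$, provided
that $m$ and then $\omega$ are large. As $m$ can be taken arbitrarily
large, $\mathcal N_i$ is dense in $\mathcal N$. \halmos

\pf{Lemma \ref{transfer}} We treat the two chains together. For the simple
chain, let $\Pi=Q$, $q=\pi$ and $k(x,y)=q(x)q(y)/\bar\pi$. For the
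pseudo-marginal chain, let $\Pi$ be the law of a proposed pair
$(z,\hat\rho)$ weighted by $\bar\pi\hat\rho$. Its path marginal is $Q$. In
this case put $q=1/\hat\rho$ and $k(x,y)=\min(q(x),q(y))/\bar\pi$.

In both cases the initial law has density $g_0=q/\bar\pi$ with respect to
$\Pi$, and the transition operator is
\[
\mathcal Pg(x)=\int k(x,y)g(y)\Pi(dy)+(1-\lambda(x))g(x),\qquad
\lambda(x)=\int k(x,y)\Pi(dy)\le1 .
\]
The kernel $k$ is symmetric and positive semi-definite, and
\[
q(x)q(y)\le\bar\pi k(x,y)\le q(x),\qquad q\le\lambda\le q/\bar\pi .
\]
Thus $\mathcal P$ is a positive self-adjoint contraction of $L^2(\Pi)$.
The density after $n$ iterations is $g_n=\mathcal P^ng_0$, and
$0\le g_n\le1/\bar\pi$. Put $e_n=\int|1-g_n|d\Pi$. Let $\beta=4/(d+4)$ for
the simple chain and $\beta=4/(d+8)$ for the pseudo-marginal chain.

(a) The bound (\ref{tailup}) gives a lower bound on $\bar\pi$. With
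$\bar g_n=\int g_ng_0\,d\Pi$ and $0<s\le1$, positivity and Jensen's
inequality give
\begin{align*}
\Var g_n-\Var g_{n+1}&\ge\langle g_n,(I-\mathcal P)g_n\rangle
\ge\tfrac12\int q\,(g_n-\bar g_n)^2d\Pi\\
&\ge\tfrac s2\{\Var g_n-\bar\pi^{-2}\Pi(q<s)\}.
\end{align*}
Hence $e_n^2\le\Var g_n\le\bar\pi^{-2}\{e^{-ns/2}+\Pi(q<s)\}$. Take
$s=n^{\beta-1}$. For the simple chain $(1-\beta)4/d=\beta$, so
\begin{equation}\label{en}
e_n\le C\exp(-cn^\beta).
\end{equation}

For the pseudo-marginal chain, a proposed $\hat\rho$ has conditional second
moment at most $2/\pi^2$. It exceeds $1/s$ with conditional probability at
most $N(1-\pi)^{1/s-1}$. By the Cauchy--Schwarz inequality,
\[
\Pi(q<s)=E_Q\big[\pi E(\hat\rho\,1\{\hat\rho>1/s\}\,|\,z)\big]
\le Q(\pi\le t)+Ce^{-t/(2s)},\qquad0<t\le1 .
\]
Take $t=n^{2\beta-1}$. Since now $(1-2\beta)4/d=\beta$, we again get
(\ref{en}).

(b) Iteration of $1-g_{n+1}=\mathcal P(1-g_n)$ gives the pointwise bound
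\[
\big|1-g_n-(1-\lambda)^n(1-q/\bar\pi)\big|
\le\frac q{\bar\pi}\sum_{j<n}(1-\lambda)^{n-1-j}e_j .
\]
Suppose that $q\le\delta_0n^{\beta-1}$ with $\delta_0$ small. Then
$(1-\lambda)^{-j-1}\le\exp\{2\delta_0(j+1)^\beta/\bar\pi\}$ for $j<n$. By
(\ref{en}), the right-hand side above is at most $Cq(1-\lambda)^n$. We can
therefore fix $\delta_0$ such that
\begin{equation}\label{deficit}
1-g_n\ge\tfrac12\exp(-2nq/\bar\pi)\qquad\text{where }
q\le\delta_0n^{\beta-1}.
\end{equation}
Where $q>\delta_0n^{\beta-1}$, we split the sum at $j=n/2$ and get
$|1-g_n|\le C\exp(-c_1n^\beta)$ for some $c_1>0$.

For the simple chain, integration of (\ref{deficit}) gives
\[
\Delta_n\ge\tfrac12\exp(-2\delta_0n^\beta/\bar\pi)\,
Q(\pi\le\delta_0n^{\beta-1}),
\]
and (\ref{taillow}) yields the assertion.

For the pseudo-marginal chain, let $\delta\le\delta_0$, and consider a path
$z$ with $\pi(z)\le\delta^2n^{2\beta-1}$. Weighting by $\hat\rho$ makes
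$\hat\rho$ stochastically larger. Hence for large $n$,
\[
\Pi(q\le\delta n^{\beta-1}\,|\,z)\ge(1-\pi(z))^{Nn^{1-\beta}/\delta}
\ge\exp(-2N\delta n^\beta).
\]
It follows that
\[
E_\Pi(1-g_n\,|\,z)\ge\tfrac12\exp\{-2(N+1/\bar\pi)\delta n^\beta\}
-C\exp(-c_1n^\beta).
\]
Fix $\delta$ so small that the first term dominates for large $n$. By
(\ref{taillow}), the paths considered have $Q$-probability at least
$\exp(-Cn^\beta)$. Integration over them gives the bound on
$\Delta_n^{\rm pm}$.

(c) If $\limsup_n\Delta_n^{1/n}<1$, then (\ref{en}) holds for the simple
chain with $\beta=1$. The proof of (\ref{deficit}) applies with this value,
and gives $\Delta_n\ge\frac12Q(\pi\le s)\exp(-2ns/\bar\pi)$ for every
$s\le\delta_0$. For small $s$ this is a contradiction. \halmos

\end{document}
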